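# Unless P = NP, Round Robin Is Optimal up to a Constant for Per-Flow Approximation of Fair Rates in Multihop Wireless Networks

Claude

*Autonomous unpublished manuscript*

Abstract—**Algorithms for fair scheduling certify the total utility of a schedule, whereas a user observes only the rate of one flow. This paper determines how well the fair rates can be approximated flow by flow. The setting is the protocol interference model in the plane, with fixed routes and unit link rates. If at most Δ flow-hops contend around any link, then round robin gives every flow at least 1/Δ of its fair rate. We prove that, unless P = NP, no polynomial-time algorithm improves this guarantee by more than a constant factor. This holds for proportional fairness and every other γ-fair criterion with 0 < γ < ∞, even if the algorithm may change each flow's weight by a small fixed percentage. With equal weights it also holds for lexicographic max-min fairness. Even when all flows have one hop, it is NP-hard to tell whether a given flow's fair rate is Ω(1) or O(1/Δ). For algorithms that see only a bounded distance, the O(1/Δ) limit holds unconditionally. The proof hides a coloring problem in the correlations between transmissions, in a way that small changes of the weights cannot disturb.**

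## I. Introduction

A mesh network with scheduled transmissions must decide how to divide its capacity among flows. The usual choices are proportional fairness [2] and the γ-fair family, whose limit is max-min fairness [3]. Wang and Bohacek [1] showed that proportionally fair schedules can be approximated quickly on realistic networks with a thousand nodes. Their stopping rule bounds the loss in total utility, and hence the geometric mean of the ratios between the computed and the fair rates. They also pointed out that the hard instances of throughput maximization had not been shown to occur in wireless networks.

Several exact scheduling problems are known to be NP-hard in geometric models [4]–[6]. On the other hand, the maximum weighted independent set problem has a polynomial-time approximation scheme on unit disk graphs [7], and so do the total and the minimum throughput in a broad class of geometric networks [6]. Hardness is known to survive random perturbations on general graphs [8], [9], but for independent sets those results rest on approximation gaps that unit disk graphs do not have. One might therefore expect that, in the plane, hardness affects only the last digits of finely tuned instances.

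This paper shows that the expectation is false for the rate of an individual flow. No efficient algorithm can promise every flow a fraction of its fair rate that is more than a constant times what round robin promises, unless P = NP. The hard instances need no fine tuning: they remain hard when all weights vary independently over an interval whose width does not depend on the size of the network. We are not aware of an earlier per-flow inapproximability result for geometric networks.

The proof rests on two facts.

- The utility depends only on how often each link is active. A schedule can therefore carry a solution of a coloring problem in its correlations, at no cost in utility. A distinguished flow finds idle time exactly when a suitable solution exists.
- If the colors are renamed independently at every location, then the schedule can follow any small change of the weights while keeping the same hidden solution. The link prices adjust so that breaking a constraint remains expensive.

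Several ingredients are borrowed. Hiding a coloring by permuting the colors comes from zero-knowledge proofs [10], and marginals that do not depend on the witness were used for a hardness proof in [11]. Local renaming with a check on each face is the construction of lattice gauge theory (see [12]), and it plays the role of mask refreshing in private circuits [13]. We also use the decay of inverses of banded matrices [14], the pruning argument for membership comparable sets [15], and standard planar gadgets [16], [17].

Section II describes the model, Section III states the results, and Section IV gives the construction. Section V concludes. The proofs of the theorems and lemmas are in the Appendix.

## II. System Model and Problem Formulation

Nodes are points in the plane. Links are directional, have length less than 1, and have data rate 1. Two links *conflict* if the transmitter of one is at distance less than 1 from the receiver of the other. The set of other links that conflict with link $x$ is $\chi(x)$.

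All links in our construction have length $1/10$. For such links, this is the pairwise SINR rule of [1] with equal powers, free-space loss, negligible noise, and a 20 dB threshold. Accumulated interference from several links is not modeled.

Each flow $\phi\in\Phi$ has a fixed route and a weight $w_\phi>0$. An *assignment* is a set of links with no conflicts, and a *schedule* is a probability distribution on assignments. A rate vector $\mathbf f\ge0$ is *feasible* if some schedule activates each link with probability at least the total rate of the flows that cross it.

For $0<\gamma<\infty$, the *fair rate vector* $\mathbf f^*(\mathbf w)$ is the unique feasible maximizer of

$$G(\mathbf f)=\sum_{\phi\in\Phi}w_\phi U(f_\phi),\qquad U'(f)=f^{-\gamma}.$$

Proportional fairness is the case $\gamma=1$. For $\gamma=\infty$, $\mathbf f^*$ is the feasible vector whose entries, sorted increasingly, are lexicographically largest.

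Weights are *$\varepsilon$-admissible* if they all lie in $[1-\varepsilon,1+\varepsilon]$ when $\gamma<\infty$, and if they all equal 1 when $\gamma=\infty$. **Throughout, $\gamma\in(0,\infty]$ is fixed, and constants may depend on $\gamma$ but on nothing else.**

Let $n_y$ be the number of flows that cross link $y$. The *contention* of the network is

$$\max_x\sum_{y\in\chi(x)\cup\{x\}}n_y .$$

A feasible vector $\mathbf f$ is *$\beta$-fair* for $\mathbf w$ if $f_\phi\ge\beta f^*_\phi(\mathbf w)$ for every flow $\phi$.

## III. Limits of Fair Scheduling

### A. Basics

Suppose that the contention is at most an integer $\Delta$. Make one copy of each link for each flow that crosses it. Every copy conflicts with at most $\Delta-1$ others, so a greedy coloring uses at most $\Delta$ colors. Round robin over the colors gives every flow the rate $1/\Delta$. No fair rate exceeds 1, so we have the following.

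*Proposition 1:* Round robin is $(1/\Delta)$-fair for all weights.

A bound on the utility protects most flows much better than this. Take $\gamma=1$ and unit weights, and let $t_\phi=f_\phi/f_\phi^*$. Optimality of $\mathbf f^*$ gives $\sum_\phi(t_\phi-1)\le0$, and hence

$$\sum_\phi\,(t_\phi-1-\log t_\phi)\le G(\mathbf f^*)-G(\mathbf f).$$

With $L$ links and tolerance $\rho$, the stopping rule of [1] makes the right side at most $\rho L$. Thus at most $6\rho L$ flows receive less than half of their fair rates. The question is what can be promised to those flows.

### B. Guarantees for Every Flow

*Theorem 2:* There are constants $\varepsilon,C>0$ such that the following holds for every integer $\Delta\ge C$. Suppose that a polynomial-time algorithm, given any network of contention at most $\Delta$, returns a rate vector that is $(C/\Delta)$-fair for some $\varepsilon$-admissible weights. Then P = NP.

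When the contention is unrestricted, the same holds with $|\Phi|^{-1/2+\delta}$ in place of $C/\Delta$, for any fixed $0<\delta<1/2$.

The algorithm may choose the weights itself, and it need not output either the weights or a schedule. By Proposition 1, the dependence on $\Delta$ is tight.

### C. The Rate of a Single Flow

*Theorem 3:* There are constants $\varepsilon,c,C>0$ such that, for every sufficiently large integer $\Delta$, a CNF formula can be converted in polynomial time into a network of one-hop flows, with contention at most $\Delta$ and a distinguished flow $\phi$. For all $\varepsilon$-admissible weights,

$$f^*_\phi(\mathbf w)\ge c\ \text{ if the formula is satisfiable},\qquad f^*_\phi(\mathbf w)\le C/\Delta\ \text{ otherwise}.$$

The answer is the same over the whole range of weights, so the difficulty is not caused by numerical sensitivity.

### D. Distributed Algorithms

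Call a rule *$R$-local* if the rate that it gives to a flow is a function of the part of the network within distance $R$ of that flow's route. The rule may use unlimited computation. Giving every flow the rate $1/\Delta$ is such a rule.

*Theorem 4:* Let all weights equal 1. There is a constant $C$ such that, for every integer $\Delta\ge C$ and every finite $R$, no $R$-local rule is $(C/\Delta)$-fair on all networks of contention at most $\Delta$.

## IV. Construction of the Hard Networks

### A. Coloring Systems

Take a rectangular grid graph with at least one face. Give each vertex zero, one, or two *slots*. Some edges are *tracks*. A track joins one slot at each of its ends, and every slot lies on a track. A *coloring* assigns a color from $\{1,2,3\}$ to each slot, so that the two ends of a track agree and two slots of the same vertex differ.

A *coloring system* is such a grid that has at least one coloring, together with two adjacent one-slot vertices $u^*,v^*$ on its bottom side. The edge $e^*$ between them is not a track. The system is *open* if some coloring gives $u^*$ and $v^*$ different colors, and *closed* otherwise.

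*Lemma 5:* A CNF formula can be converted in polynomial time into a coloring system that is open if and only if the formula is satisfiable.

### B. Hiding the Coloring

The vertices, edges, and bounded faces of the grid are called *cells*, of dimension 0, 1, and 2. Each cell has a set of legal *views*.

- A view of a vertex gives colors to its slots, distinct if there are two.
- A view of an edge $uv$ is a permutation $\sigma_{uv}=\sigma_{vu}^{-1}\in S_3$. If the edge is a track, the view also contains colors $a,b$ for its slots at $u,v$, with $a=\sigma_{uv}(b)$.
- A view of a face consists of four permutations, one for each side, whose product around the face is the identity.

A track shares a color with each of its ends, and a face shares a permutation with each of its sides. Each such shared value is called a *wire*. It joins a *lower* cell to an *upper* cell of the next dimension. A family of views is *consistent* if the two cells of every wire agree on its value.

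Let $\tau$ be a coloring, and give each vertex $v$ a *frame* $g_v\in S_3$. Apply $g_v$ to the colors at $v$, and set $\sigma_{uv}=g_ug_v^{-1}$. This produces a consistent family of views.

Every consistent family arises in this way. Indeed, the product of the permutations around any cycle is the identity, so frames with $\sigma_{uv}=g_ug_v^{-1}$ exist. Undoing the frames gives a coloring.

*Mark* the view with color 1 at $u^*$, the identity at $e^*$, and the view with color 2 at $v^*$. If all three occur in a consistent family, then $g_{u^*}=g_{v^*}$, and so the system is open.

*Lemma 6:* There is a constant $\varepsilon_1>0$ with the following property. For each cell $\kappa$, let $P_\kappa$ be a distribution on its views whose entries are within $\varepsilon_1$ of uniform. Suppose that the two cells of every wire give it the same distribution. Then, for every coloring $\tau$, there are random frames under which the view of each cell $\kappa$ has law $P_\kappa$. If $\tau$ gives $u^*$ and $v^*$ different colors, the three marked views occur together with probability at least $1/72$.

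### C. Placing the Transmitters

Each cell $\kappa$ is replaced by a *gadget* $Q_\kappa$, a finite set of points called *sites*. The sites form a graph $Q$.

A wire with alphabet $\Sigma$ is represented by disjoint edges $t_at'_a$, $a\in\Sigma$, called *bridges*. The *terminal* $t_a$ lies in the lower gadget, and the terminal $t'_a$ lies in the upper one. The value $a$ is coded by $\{t_a\}$ in the lower gadget and by $\{t'_b:b\ne a\}$ in the upper one. Thus the two values agree exactly when each of these bridges has one occupied end. The code of a view is the union of the codes of its wires.

The *score* of an independent set of $Q_\kappa$ counts each terminal as $1/2$ and each other site as 1. A set of maximum score is called *best*.

*Lemma 7:* Given a coloring system, one can compute in polynomial time the gadgets and a point $z$ so that the following hold.

1. Up to translation, the gadgets come from a fixed finite list, and each is determined by the type of its cell. The graph $Q$ has maximum degree 3, and the only edges between gadgets are the bridges.
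2. Adjacent sites are at distance at most $0.8$. Nonadjacent sites are at distance at least $0.8\sqrt2$.
3. The terminal sets of the best sets of $Q_\kappa$ are exactly the codes of the views of $\kappa$. Every site belongs to some best set.
4. The gadgets of $u^*,e^*,v^*$ each contain a *guard* site. A view of one of these cells has a best set that omits the guard if and only if the view is marked.
5. The guards lie at distance $0.8$ to the west, north, and east of $z$. No site is lower than $z$. All other sites are at distance at least $1.6$ from the downward ray that starts at $z$.

Let $\pi^0_\kappa$ be the distribution that picks a uniform view of $\kappa$ and then a uniform best set with that view. Let $r^0_s>0$ be the probability that it contains site $s$. These numbers come from a fixed finite set of rationals. Let $D$ be a common denominator.

### D. Prices

The next lemma supplies the prices, or Lagrange multipliers, that certify the optimum. The number $\omega_s$ will describe the perturbation of the weights at site $s$.

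*Lemma 8:* Let $\gamma<\infty$. There are constants $\varepsilon_2,c_0>0$ such that, for every coloring system and every $\boldsymbol\omega\in[1-\varepsilon_2,1+\varepsilon_2]^Q$, there is a positive vector $\hat{\mathbf r}$ with the following properties.

1. Some random independent set of $Q$ contains each site $s$ with probability $\hat r_s$. If the system is open, this random set omits all three guards with probability at least $c_0$.
2. Put $\mu_s=(\omega_sr_s^0/\hat r_s)^\gamma$. Every independent set $I$ satisfies $\sum_{s\in I}\mu_s\le\boldsymbol\mu\cdot\hat{\mathbf r}$. If the system is closed and $I$ omits all three guards, then $\sum_{s\in I}\mu_s\le\boldsymbol\mu\cdot\hat{\mathbf r}-1/4$.

If $\boldsymbol\omega=\mathbf 1$, then $\hat{\mathbf r}=\mathbf r^0$ and $\boldsymbol\mu=\mathbf 1$.

### E. The Network

Take $N$ coloring systems and a positive integer $M$. Place their site graphs $Q^1,\dots,Q^N$ side by side and well apart. Their points $z_1,\dots,z_N$ lie on one horizontal line, at multiples of $1/10$.

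At each site $s$, put a gateway that sends one-hop flows to $MDr_s^0$ routers at distance $1/10$. These are the *background* flows. Since $0.8+0.1<1<0.8\sqrt2-0.1$, two background links conflict exactly when their sites are equal or adjacent.

One more gateway is the root of a tree of links of length $1/10$. The tree has a horizontal trunk at distance 4 below the points $z_i$, and a vertical branch up to each $z_i$. The root lies to the left of all branches. *Probe flow* $i$, with rate $f_i$, goes from the root to $z_i$. Its last hop conflicts with all links at the three guards of $Q^i$. All probe flows share the first hop, so every feasible vector satisfies

$$\sum_{i=1}^Nf_i\le1.\tag{1}$$

*Lemma 9:* There are constants $\varepsilon,c,A,C_0>0$ such that the network has contention at most $C_0(M+N)$ and, for all $\varepsilon$-admissible weights, the following hold.

1. If system $i$ is closed, then $f_i^*\le A/M$.
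2. If $M\ge C_0N$ and system $j$ is the only open one, then $f_j^*\ge c$.

The same is true when $N=1$ and the probe flow consists of its last hop alone.

*Remark 10:* Every conflict or absence of conflict used in the proof holds with a distance margin of more than $0.03$, apart from conflicts inside the tree and between the tree and the guards, which are only counted. The last hop conflicts with the guards with margin $0.2$. Hence Lemma 9 remains true if every node is moved by up to $0.01$.

## V. Conclusions

In the planar protocol model with fixed routes and unit link rates, the best per-flow fairness guarantee achievable in polynomial time is $\Theta(1/\Delta)$, unless P = NP. For local rules it is $\Theta(1/\Delta)$ unconditionally. An aggregate guarantee such as that of [1] therefore cannot in general be turned efficiently into a guarantee for every flow. For finite $\gamma$, allowing small changes of the weights does not help.

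The hard networks are designed, and the constants are large, so the results are compatible with the experiments of [1]. We have not treated uniformly random deployments or accumulated interference. Theorem 2 uses multihop flows, and the best per-flow guarantee for networks of one-hop flows remains open.

## VI. Appendix

### A. Proof of Lemma 5

Add a new variable $y$ to every clause, and apply the textbook reduction to 3-coloring. The colorings of the resulting graph induce exactly the satisfying assignments of the enlarged formula, where a variable is true if it has the color of a special vertex $T$. This graph is colorable, since $y$ can be true. After the edge $yT$ is added, it is colorable if and only if the original formula is satisfiable.

Remove crossings with the crossover of [16]. This is a planar graph with four outlets whose 3-colorings force opposite outlets to agree and impose no other condition on them. Each original edge becomes a chain of crossovers and one ordinary edge. Let $e$ be the ordinary edge that comes from $yT$, and embed the graph with $e$ on the outer face.

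Replace each vertex by a tree of maximum degree 3, and draw the result on a grid of polynomial size, preserving the embedding [18]. Refine the grid as needed, and let the grid edges in the drawing be tracks. Put a two-slot vertex inside the drawing of each graph edge other than $e$, and one slot at every other point used.

Finally, cut $e$ and lead its two ends side by side through the outer face to adjacent points $u^*,v^*$ on the bottom side. The colorings of this system are those of the graph without $e$, which proves the lemma. ■

### B. Proof of Lemma 6

Fix $\tau$, and first let the frames be independent and uniform. The following facts are immediate from $\sigma_{uv}=g_ug_v^{-1}$.

- The view of every cell is uniform.
- Given $g_u$, the permutation $\sigma_{uv}$ is uniform. If $uv$ is a track, its view is then uniform among the views with the given color at $u$. The same holds for $v$.
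- Given the frames at the ends of one side of a face, the view of the face is uniform among the views with the given permutation on that side.

In particular, the entries $a,b,\sigma$ of a track are pairwise independent, and so are the four permutations of a face.

Define the following spaces of functions of the frames.

- For a vertex $v$, $\mathcal A_v$ consists of the mean-zero functions of its view.
- For an edge $e$, $\mathcal B_e$ consists of the mean-zero functions of $\sigma_e$.
- For a track $e$, $\mathcal C_e$ consists of the functions of its view that have conditional mean zero given any one of $a,b,\sigma_e$.
- For a face $F$, $\mathcal D_F$ consists of the functions of its view that have conditional mean zero given any one of its permutations.

These spaces are mutually orthogonal. For $\mathcal B_e$ and $\mathcal C_e$ this is the definition. Now take distinct cells $\kappa,\kappa'$ with $\dim\kappa\ge\dim\kappa'$. Their common vertices form either the empty set or the vertex set of a proper subcell of $\kappa$. By the facts above, a function in a space of $\kappa$ has conditional mean zero given all frames of $\kappa'$. This gives orthogonality.

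Choose an orthonormal basis of each space. A cell has at most 216 views, so each basis function $h$ satisfies $|h|\le\sqrt{216}$. If $h$ belongs to cell $\kappa$, let $\theta_h$ be its mean under $P_\kappa$. Then $|\theta_h|=O(\varepsilon_1)$.

It suffices to find random frames with $\mathbb E h=\theta_h$ for all $h$. Indeed, any function of the view of $\kappa$ is the sum of a constant, functions in the spaces of $\kappa$, and mean-zero functions of single wires that $\kappa$ shares with lower cells. The last terms lie in the spaces of those lower cells. Their prescribed means agree with their means under $P_\kappa$, because the wire distributions match.

Call the vertex set of the cell of $h$ its *support*. Partition the basis functions into a constant number $J$ of classes so that no cell meets the supports of two members of one class. Relative to the uniform law, give the frames the density

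$$\frac12+\frac1{2J}\sum_{\text{classes }\mathcal K}\ \prod_{h\in\mathcal K}(1+2J\theta_hh).\tag{2}$$

For small $\varepsilon_1$, every factor is nonnegative. The factors in a product are independent under the uniform law and have mean 1, so (2) is a probability density.

The support of a basis function $h'$ meets that of at most one factor in each product. By orthonormality, the mean of $h'$ under that product is $2J\theta_{h'}$ if $h'\in\mathcal K$, and 0 otherwise. Hence its mean under (2) is $\theta_{h'}$.

Finally, suppose that $\tau$ gives $u^*$ and $v^*$ different colors. The marked views occur when both frames equal the permutation that sends these colors to 1 and 2. This event has uniform probability $1/36$, and the density (2) is at least $1/2$. ■

### C. Proof of Lemma 7

A vertex without slots gets the empty gadget. For any other cell, let $k$ be the number of terminals, and let $\mathcal R\subset\{0,1\}^k$ be the set of codes of its views. All codes have the same number $k_1$ of ones.

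*An abstract gadget.* For each terminal $t_i$, take a path $t_i\,a_i\,b_i$. For each $q\in\mathcal R$, take a class of $k$ mutually nonadjacent vertices. Join different classes completely, and join class $q$ to every $b_i$ with $q_i=0$.

For $y\in\{0,1\}^k$, let $V(y)$ be the independence number when the terminals with $y_i=0$ are forbidden. An independent set meets at most one class. If it meets class $q$, its largest possible size is $2k+|y\wedge q|$. If it meets none, its size is at most $k+|y|\le2k$. Hence

$$V(y)-\frac{|y|}2=2k+\frac{k_1}2-\frac12\min_{q\in\mathcal R}\|y-q\|_1.\tag{3}$$

The maximum score is the maximum of the left side over $y$. Thus the terminal set of a best set lies in $\mathcal R$. Conversely, for $y\in\mathcal R$, a set that attains $V(y)$ is best. It contains every terminal allowed by $y$, since otherwise its score would exceed the maximum.

For a cell with a guard, add an edge $oo'$, where $o$ is the guard, and join $o'$ to the classes of all unmarked views. This raises every $V(y)$ by 1. For $y\in\mathcal R$, the new value can be attained without $o$ exactly when $y$ is the code of the marked view.

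*Making it geometric.* In any graph, each of the following operations raises the independence number by a fixed amount [16], [17]:

- replacing two crossing edges by the vertex cover crossover of [16];
- replacing a vertex by a three-vertex path whose ends divide its edges between them;
- subdividing an edge twice.

Forbidding a vertex has the same effect on the independence number as attaching a new leaf to it and subtracting 1. Terminals and guards have degree 1 and are never split. Therefore the operations shift all values $V(y)$, with the guard allowed or forbidden, by one common constant. The properties proved above are preserved.

Arrange equal square tiles, one per cell, so that the two cells of each wire have tiles with a common side. Draw each gadget in its tile, with the two terminals of each bridge facing one another across that side. Use the first two operations to obtain a plane graph of maximum degree 3. Redraw it along a grid of pitch $0.8$, with the routes well separated and each bridge one step long. There are finitely many cell types, so one sufficiently large tile size works for all of them.

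The tiles of $u^*,e^*,v^*$ are consecutive in the bottom row. Extend their guard edges below that row so that they approach a grid point $z$ from the west, north, and east, and stop one step short of it.

Put sites at the grid points along each route. If an edge would receive an odd number of interior sites, divide a straight stretch of eight steps, away from its bends and ends, into nine equal steps. Every edge is then subdivided an even number of times, and the required distances hold.

Finally, delete the sites that belong to no best set. This leaves the best sets unchanged and removes no terminal or guard. ■

### D. Proof of Lemma 8

All constants in this proof are independent of the size of the grid, because there are finitely many gadget types.

*Step 1: The constraints.* Define a matrix $B$, with one column per site and two kinds of rows.

- For each cell, take a fixed basis of the linear functionals on $\mathbb R^{Q_\kappa}$ that are constant on its best sets.
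- For each wire, and for all but one of its bridges $tt'$, take the functional $r_t+r_{t'}$.

Then $B\mathbf r=B\mathbf r^0$ says that the restriction of $\mathbf r$ to each gadget lies in the affine hull of its best sets, and that $r_t+r_{t'}=1$ on every bridge. The omitted bridge equations follow from the others, since on these affine hulls the terminals of a wire sum to 1 in the lower gadget and to $|\Sigma|-1$ in the upper one.

We claim that each unit vector equals $B\boldsymbol\xi$ for some $\boldsymbol\xi$ with bounded entries, supported within a bounded number of cells of the corresponding row.

Consider first a bridge row. In the upper cell $\kappa$ of its wire, multiply $\pi^0_\kappa$ by $1+h$, where $h$ is a mean-zero function of that wire. Let $\boldsymbol\xi$ be the resulting change of the site marginals. The cell rows vanish on $\boldsymbol\xi$. By the pairwise independence noted in Section VI-B, the other wires of $\kappa$ keep their distributions. The distribution of the chosen wire changes by an arbitrary zero-sum vector. This proves the claim for bridge rows.

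For a cell row, first choose a vector supported in that gadget with the desired values on its cell rows. Then correct the neighboring bridge rows with the vectors just found.

Thus $B$ has a right inverse of bounded Euclidean operator norm. Hence the eigenvalues of

$$H=B\operatorname{diag}(\mathbf r^0)B^{T}$$

lie in an interval $[a,b]$, where $a,b>0$ are constants.

*Step 2: A bound in the maximum norm.* We have

$$H^{-1}=b^{-1}\sum_{m\ge0}(\mathrm{Id}-H/b)^m.$$

The $m$th power has Euclidean operator norm at most $(1-a/b)^m$. It has $O((m+1)^2)$ nonzero entries in each row, because $H$ connects only nearby cells of a planar grid. By the Cauchy–Schwarz inequality, its absolute row sums are $O((m+1)(1-a/b)^m)$. Summing over $m$ gives $\|H^{-1}\|_\infty=O(1)$.

*Step 3: The rates and prices.* For small $\boldsymbol\lambda$, define

$$r_s(\boldsymbol\lambda)=\omega_sr_s^0\,\bigl(1+(B^T\boldsymbol\lambda)_s\bigr)^{-1/\gamma},\qquad \Psi(\boldsymbol\lambda)=\boldsymbol\lambda+\gamma H^{-1}B\bigl(\mathbf r(\boldsymbol\lambda)-\mathbf r^0\bigr).$$

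When $\boldsymbol\omega=\mathbf 1$, both $\Psi$ and its derivative vanish at 0. By Step 2, in general

$$\|\Psi(0)\|_\infty=O(\varepsilon_2),\qquad\|\Psi'(\boldsymbol\lambda)\|_\infty=O(\varepsilon_2+\|\boldsymbol\lambda\|_\infty).$$

So, for small $\varepsilon_2$, $\Psi$ maps a ball of radius $O(\varepsilon_2)$ into itself and is a contraction there. Let $\boldsymbol\lambda$ be its fixed point, and put $\hat{\mathbf r}=\mathbf r(\boldsymbol\lambda)$. Then

$$B\hat{\mathbf r}=B\mathbf r^0,\qquad\boldsymbol\mu=\mathbf 1+B^T\boldsymbol\lambda,\qquad\|\boldsymbol\lambda\|_\infty+\|\hat{\mathbf r}-\mathbf r^0\|_\infty=O(\varepsilon_2).\tag{4}$$

If $\boldsymbol\omega=\mathbf 1$, then $\boldsymbol\lambda=0$.

*Step 4: The schedule.* The distribution $\pi^0_\kappa$ is positive on every best set. By (4), for small $\varepsilon_2$ the restriction of $\hat{\mathbf r}$ to $Q_\kappa$ is therefore the marginal vector of a distribution $\pi_\kappa$ on best sets, with $\pi_\kappa-\pi_\kappa^0=O(\varepsilon_2)$. The bridge equations say that the induced distributions of the views match on every wire.

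Choose a coloring, and if the system is open choose one that separates $u^*$ from $v^*$. Draw consistent views by Lemma 6. Then, independently in each gadget, draw a best set from $\pi_\kappa$ conditioned on its view. The union is independent and has marginals $\hat{\mathbf r}$.

In the open case, the marked views occur with probability at least $1/72$. Each has a best set without the guard, and the probability of that set is bounded below by a constant. This proves part 1.

*Step 5: The price of a defect.* Let $\alpha$ be the sum of the maximum scores of the gadgets, plus half the number of bridges. By Step 4, $\mathbf 1\cdot\hat{\mathbf r}=\alpha$.

Let $I$ be independent. Let $d$ count the gadgets in which $I$ is not best, together with the bridges that have no end in $I$. Scores are multiples of $1/2$, so $|I|\le\alpha-d/2$. The vector $B(\mathbf 1_I-\mathbf r^0)$ has bounded entries, and it vanishes outside the rows of those gadgets and bridges. Hence (4) gives

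$$\boldsymbol\mu\cdot(\mathbf 1_I-\hat{\mathbf r})=|I|-\alpha+\boldsymbol\lambda\cdot B(\mathbf 1_I-\mathbf r^0)\le-\frac d2+O(\varepsilon_2d)\le-\frac d4$$

for small $\varepsilon_2$.

If $d=0$, then $I$ codes a consistent family of views. If $I$ also omits the guards, then all three marked views occur, and the system is open. This proves part 2. ■

### E. Proof of Lemma 9

Call the tree links that conflict with background links of $Q^i$ the *tail* of flow $i$. By Lemma 7, these links lie on branch $i$, and the only background links that they conflict with are at the guards of $Q^i$.

Choose an integer constant $K$ such that each tail has at most $K$ links and each tree link conflicts with fewer than $K$ other tree links. The tree links can then be divided into $K$ conflict-free classes. A site has at most $MD$ links, and a tree link carries at most $N$ flows. So the contention is $O(M+N)$.

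*The background rates.* Let $\gamma<\infty$, and let $\omega_s$ be the average of $w_x^{1/\gamma}$ over the background flows $x$ at site $s$. Choose $\varepsilon<1$ so small that Lemma 8 applies. Divide the time $\hat r_s$ among these flows by

$$\hat f_x=\frac{\hat r_s\,w_x^{1/\gamma}}{MDr_s^0\omega_s}.$$

Their marginal utilities are $\hat p_x=w_x\hat f_x^{-\gamma}=(MD)^\gamma\mu_s$.

In any assignment, the active sites of $Q^i$ form an independent set. This set omits the guards whenever the last hop of flow $i$ is active. Averaging part 2 of Lemma 8 over a schedule shows that every feasible $\mathbf f$ satisfies

$$\sum_{s\in Q^i}\mu_s\sum_{x\text{ at }s}(f_x-\hat f_x)\le\begin{cases}-f_i/4&\text{if system }i\text{ is closed},\\0&\text{if it is open}.\end{cases}\tag{5}$$

For $\gamma=\infty$, use Lemma 8 with $\boldsymbol\omega=\mathbf 1$ and any finite exponent. Then (5) holds with $\mu_s=1$ and $\hat f_x=1/(MD)$ for all background flows.

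For $\gamma=\infty$ we also use the following observation. There is no feasible $\mathbf f'$ such that some flow which increases from $\mathbf f^*$ to $\mathbf f'$ has a smaller fair rate than every flow which decreases. Otherwise a small step toward $\mathbf f'$ would improve $\mathbf f^*$ lexicographically.

*Part 1.* Obtain $\mathbf f'$ from $\mathbf f^*$ by setting $f'_i=0$ and giving the background flows of $Q^i$ the rates $\hat f_x$. This vector is feasible, because $Q^i$ conflicts with nothing else once tail $i$ is silent.

Let $\gamma<\infty$. All fair rates are positive, since $U'(f)\to\infty$ as $f\to0$. Put $p_x^*=w_x(f_x^*)^{-\gamma}$. Optimality of $\mathbf f^*$ in the direction of $\mathbf f'$ gives

$$\sum_xp_x^*(\hat f_x-f_x^*)\le w_i(f_i^*)^{1-\gamma},$$

where the sum is over the background flows of $Q^i$. Add $(MD)^\gamma$ times (5) at $\mathbf f^*$ to obtain

$$\sum_x(\hat p_x-p_x^*)(f_x^*-\hat f_x)\le w_i(f_i^*)^{1-\gamma}-(MD)^\gamma f_i^*/4.$$

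The left side is nonnegative because $U'$ is decreasing. Since $w_i\le2$, we get $f_i^*\le8^{1/\gamma}/(MD)$.

Let $\gamma=\infty$, and suppose that $f_i^*>1/(MD)$. By (5), some background flow of $Q^i$ has fair rate below $1/(MD)$, and it increases toward $\mathbf f'$. Every flow that decreases has fair rate above $1/(MD)$. This contradicts the observation.

Thus part 1 holds with $A=8^{1/\gamma}$, read as 1 when $\gamma=\infty$.

*Part 2.* Take $C_0\ge3KA$. By part 1,

$$\sum_{i\ne j}f_i^*\le\frac1{3K}.$$

Start with a schedule for $\mathbf f^*$, trimmed so that each link of tail $i$ is active with probability exactly $f^*_i$. The tails with $i\ne j$ then occupy at most a third of the time. Divide time into three equal parts, the first of which contains all of their activity. Build a new schedule as follows.

- For $i\ne j$, leave the background links of $Q^i$ and tail $i$ unchanged. Clear all other tree links.
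- On $Q^j$, run the schedule of Lemma 8 independently of everything else, with rates $\hat f_x$.
- In the second part, choose one of the $K$ classes uniformly and activate its links that lie in no tail. Each such link receives time $1/(3K)$, which suffices for the flows $i\ne j$.
- In the third part, whenever the guards of $Q^j$ are silent, choose a class uniformly and activate its links on route $j$.

This schedule has no conflicts. It supports a vector $\mathbf f'$ that has $f_j'=c:=c_0/(3K)$, equals $\hat{\mathbf f}$ on $Q^j$, and equals $\mathbf f^*$ elsewhere.

Suppose that $f_j^*<c$. If $\gamma<\infty$, then (5) and concavity show that the background utility of $Q^j$ is at least as large under $\hat{\mathbf f}$ as under $\mathbf f^*$. Hence $G(\mathbf f')>G(\mathbf f^*)$, a contradiction.

If $\gamma=\infty$ and no flow decreases, then the increase of flow $j$ contradicts the observation. If some flows decrease, they are background flows of $Q^j$ with fair rates above $1/(MD)$. By (5), another background flow has fair rate below $1/(MD)$, and it increases. This again contradicts the observation.

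The argument is unchanged when $N=1$ and the tree is a single link. ■

### F. Proof of Theorems 2, 3 and 4

*Proof of Theorem 2:* Take $M=\lceil C_0\rceil N$. The contention is then at most $C_1N$ for a constant $C_1$. Put $N=\lfloor\Delta/C_1\rfloor$, and choose $C>2C_1/c$. For $\Delta\ge C$ we have $N\ge2$ and

$$cC/\Delta>1/N.\tag{6}$$

Given $N$ formulas, build their coloring systems by Lemma 5, and run the assumed algorithm on the resulting network. By (1), some probe flow $j$ receives rate at most $1/N$. If formula $j$ were the only satisfiable one, then Lemma 9 would give $f_j^*\ge c$ for all admissible weights. By (6), the output would not be $(C/\Delta)$-fair. Hence formula $j$ can be discarded without changing whether the list contains a satisfiable formula.

Now start from a single formula. At each stage, replace every formula in the list by its two restrictions on the next variable. Then discard formulas as above until fewer than $N$ remain. The list never has more than $2N$ members. When no variables are left, evaluate the remaining formulas. This decides satisfiability in polynomial time.

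For unrestricted contention, let $m$ be the size of the original formula. The networks above have $|\Phi|\le N^2m^{O(1)}$, and so

$$|\Phi|^{-1/2+\delta}\ge N^{-1+2\delta}m^{-O(1)}.$$

If $N$ is a sufficiently large polynomial in $m$, then $c\,|\Phi|^{-1/2+\delta}>1/N$. This replaces (6), and the same argument applies. ■

*Proof of Theorem 3:* Apply Lemmas 5 and 9 with $N=1$, a one-hop probe flow, and $M=\lfloor\Delta/C_0\rfloor-1$. For large $\Delta$ we have $M\ge C_0$ and $A/M=O(1/\Delta)$. ■

*Proof of Theorem 4:* Consider a grid two vertices wide, in which tracks run upward from $u^*$ and $v^*$ and are joined along the top edge. If every vertex has one slot, this system is closed. If one top vertex has two slots instead, one for each of its tracks, the system is open. The two site graphs differ in a single tile. Make the grid so tall that the nodes of this tile are farther than $R$ from the tree.

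Choose $N$, $M$, and $C$ as in the first part of the proof of Theorem 2. For each $j$, form the network in which only system $j$ is open. These $N$ networks coincide within distance $R$ of the tree, so an $R$-local rule gives the probe flows the same rates in all of them. If the rates are feasible, then (1) gives $f_j\le1/N$ for some $j$. In the $j$th network $f_j^*\ge c$, so by (6) the rule is not $(C/\Delta)$-fair. ■

## References

[1] P. Wang and S. Bohacek, "Practical computation of optimal schedules in multihop wireless networks," *IEEE/ACM Trans. Networking*, vol. 19, 2011.

[2] F. Kelly, A. Maulloo, and D. Tan, "Rate control for communication networks: Shadow prices, proportional fairness and stability," *J. Operational Research Society*, vol. 49, 1998.

[3] J. Mo and J. Walrand, "Fair end-to-end window-based congestion control," *IEEE/ACM Trans. Networking*, vol. 8, 2000.

[4] G. Sharma, R. Mazumdar, and N. Shroff, "On the complexity of scheduling in wireless networks," in *MobiCom*, 2006.

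[5] O. Goussevskaia, Y. A. Oswald, and R. Wattenhofer, "Complexity in geometric SINR," in *MobiHoc*, 2007.

[6] P.-J. Wan, "Multiflows in multihop wireless networks," in *MobiHoc*, 2009.

[7] H. B. Hunt III, M. V. Marathe, V. Radhakrishnan, S. S. Ravi, D. J. Rosenkrantz, and R. E. Stearns, "NC-approximation schemes for NP- and PSPACE-hard problems for geometric graphs," *J. Algorithms*, vol. 26, 1998.

[8] D. Gamarnik, D. A. Goldberg, and T. Weber, "Correlation decay in random decision networks," arXiv:0912.0338.

[9] D. Reichman and I. Shinkar, "On percolation and NP-hardness," arXiv:1508.02071.

[10] O. Goldreich, S. Micali, and A. Wigderson, "Proofs that yield nothing but their validity, or all languages in NP have zero-knowledge proof systems," *J. ACM*, vol. 38, 1991.

[11] A. Broadbent and A. B. Grilo, "QMA-hardness of consistency of local density matrices with applications to quantum zero-knowledge," in *FOCS*, 2020.

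[12] A. Kitaev, "Fault-tolerant quantum computation by anyons," *Annals of Physics*, vol. 303, 2003.

[13] Y. Ishai, A. Sahai, and D. Wagner, "Private circuits: Securing hardware against probing attacks," in *CRYPTO*, 2003.

[14] S. Demko, W. F. Moss, and P. W. Smith, "Decay rates for inverses of band matrices," *Mathematics of Computation*, vol. 43, 1984.

[15] M. Ogihara, "Polynomial-time membership comparable sets," *SIAM J. Computing*, vol. 24, 1995.

[16] M. R. Garey, D. S. Johnson, and L. Stockmeyer, "Some simplified NP-complete graph problems," *Theoretical Computer Science*, vol. 1, 1976.

[17] B. N. Clark, C. J. Colbourn, and D. S. Johnson, "Unit disk graphs," *Discrete Mathematics*, vol. 86, 1990.

[18] R. Tamassia, "On embedding a graph in the grid with the minimum number of bends," *SIAM J. Computing*, vol. 16, 1987.
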